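# Sensorless Control of the Levitated Ball with Two Controller States and No Excitation Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holding a levitated ball at a constant position using only the coil current is a benchmark problem in nonlinear output feedback. The injection-free solution of Bobtsov, Pyrkin, Ortega and Vedyakov is local, and it assumes that the closed-loop signals are bounded and sufficiently exciting. We remove these three restrictions for the same unsaturated model, with known parameters and unconstrained voltage. For any positive margin we construct a smooth, time-invariant controller of order two. Started from a fixed internal state, it regulates the ball from every initial condition whose free flight clears the magnet by that margin, with no other bound on the initial position, speed or flux. The ball never touches the magnet, and the closed-loop equilibrium is locally exponentially stable with any prescribed rate. The coil is briefly demagnetized and re-energized once, and no probing signal is applied afterwards. We also prove that no locally Lipschitz controller achieves zero margin, and that no time-invariant $C^1$ controller of lower order achieves exponential stability.

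## 1. Introduction

Position sensors account for much of the cost and many of the failures of magnetic levitation systems. This motivates sensorless, or self-sensing, control, in which only electrical variables are measured. The linearized problem has long been understood (Vischer and Bleuler, 1993; Mizuno et al., 1996), as have its robustness limitations (Maslen et al., 2006). Linear designs, however, only come with local guarantees.

For the nonlinear model of the ball, the closest earlier work is Bobtsov et al. (2018a); see also Bobtsov et al. (2018b). There the flux is reconstructed with a parameter estimation-based observer (PEBO) (Ortega et al., 2015), which integrates Faraday's law and estimates the constant of integration. Speed and position observers and a feedback-linearizing law complete the design. The closed-loop result, Proposition 9 of the arXiv version, asserts convergence for sufficiently small initial errors. It assumes that the state and the voltage are bounded, and that neither the flux estimate nor the determinant of an extended regressor is square integrable. The authors report that the determinant condition fails in their simulations with step references.

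Yi et al. (2018) use signal injection instead. They also estimate the resistance, and their observer converges to a residual set. Ortega et al. (2024) immerse the ball into a state-affine system and obtain an observer under interval excitation. Algebraic observers, again under excitation conditions, are given by Zarina et al. (2026) for a two-coil bearing and by Yi et al. (2027) for state-affine systems. These results concern estimation. On the stabilization side, the general theorems of Shim and Teel (2003) and Andrieu et al. (2024) use sampled or "templated" feedback under observability hypotheses, and they cover compact sets of initial conditions. We know of no earlier sensorless design for the ball that is proved to avoid collision on an unbounded set of initial conditions.

In this paper we give such a design, for known parameters and unconstrained voltage. Because the magnet can only attract, the ball can be saved only if its free flight misses the magnet. Our main result, Proposition 8, shows that one smooth second-order controller, started from a fixed internal state, handles all states that meet this condition with a prescribed, arbitrarily small margin. Nothing is assumed about the closed-loop signals. Proposition 1 shows that the margin cannot be zero for locally Lipschitz controllers, and that exponential stability requires order two among time-invariant $C^1$ controllers.

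Several ingredients are borrowed. Restarting a flux integrator at zero current is common practice for reluctance actuators, see *e.g.* Ramirez-Laboreo et al. (2019). Our speed observer is that of Bobtsov et al. (2018a) with a nonlinear gain, and the flux correction follows the reduced-order observer method of Astolfi et al. (2008). The full-state law uses nested saturations in the spirit of Teel (1992). The combination of a local and a nonlocal output feedback is studied, with hybrid tools, by Prieur and Teel (2011). Our contribution is to learn the speed while the magnetic force is still too weak to cause a collision, uniformly over an unbounded set, and to do this and stabilize the flux integrator with only two states.

Section 2 states the problem and its intrinsic limits. The observer is built in Section 3 and the controller in Section 4. Section 5 concludes, and two longer proofs are given in the appendices.

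**Notation.** We write $|\cdot|$ for the Euclidean norm and $s_\pm:=\max\{\pm s,0\}$. A variable used as a subscript of $\Gamma$, $\beta$ or $b$ denotes a partial derivative. We fix a smooth nonincreasing function $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$.

## 2. Model and Problem Formulation

We use the model of Bobtsov et al. (2018a),
$$
\dot\lambda=-Ri+u,\qquad \dot Y=\frac pm,\qquad \dot p=\frac{\lambda^2}{2k}-mg,\qquad \lambda=\frac{k}{c-Y}\,i. \tag{1}
$$
The flux $\lambda$, the position $Y<c$ and the momentum $p$ are not measured. The current $i$ is measured, the voltage $u$ is the input, and the positive constants $R,m,g,k,c$ are known. The ball touches the magnet when $Y=c$.

Fix a desired position $Y_\star<c$, and let $D:=c-Y_\star$ and $\lambda_\star:=\sqrt{2kmg}$. Define
$$
q:=\frac{c-Y}{D},\qquad v:=-\frac{p}{m\sqrt{gD}},\qquad y:=\frac{ki}{D\lambda_\star},\qquad w:=\sqrt{\frac Dg}\,\frac{u-Ri}{\lambda_\star}.
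$$
From now on time is measured in units of $\sqrt{D/g}$ and flux in units of $\lambda_\star$. Then (1) becomes
$$
\dot q=v,\qquad \dot v=1-\lambda^2,\qquad \dot\lambda=w,\qquad y=q\lambda. \tag{2}
$$
The state is $x:=\operatorname{col}(q,v,\lambda)$, the target is $x_\star:=\operatorname{col}(1,0,1)$, and the physical constraint is $q>0$. A controller for (2) yields one of the same order for (1) through $u=Ri+\lambda_\star\sqrt{g/D}\,w$.

We introduce the functions
$$
h(x):=q-\tfrac12v_-^2,\qquad H(x):=q+\tfrac12v_+^2. \tag{3}
$$
We call $h$ the *clearance*. It is the smallest gap reached in free flight, and in physical units $Dh=c-Y-p_+^2/(2m^2g)$. Along (2),
$$
\dot h=v_+-v_-\lambda^2. \tag{4}
$$

**Sensorless Control Problem.** Design a controller
$$
\dot\xi=F(\xi,y),\qquad w=G(\xi,y),\qquad \xi(0)=\xi_0\in\mathbb R^n,
$$
such that the closed loop has an exponentially stable equilibrium with $x=x_\star$. This equilibrium must be approached, with $q(t)>0$ for all $t\ge0$, from as large a set of initial plant states as possible.

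The following proposition sets the limits of what can be achieved.

**Proposition 1.** Consider the system (2).

(i) If $q(0)>0$ and $h(x(0))\le0$, no input keeps $q(t)>0$ for all $t\geq 0$.

(ii) Take any controller of the form above, of any order and with any fixed $\xi_0$. Allow $F$ and $G$ to depend also on $t$, and assume that they are continuous and locally Lipschitz in $(\xi,y)$. Then there is an initial state with $h(x(0))>0$ from which the closed loop has no solution on $[0,\infty)$ with $q>0$.

(iii) No time-invariant $C^1$ controller of order $n\le1$ yields an exponentially stable equilibrium with $x=x_\star$.

*Proof.* In case (i) we have $v(0)<0$. Since $\ddot q\le1$, at time $t=-v(0)$ we get $q(t)\le h(x(0))\le0$.

For (ii), start from $\operatorname{col}(\frac12,-1,1)$, where $h=0$ and $\dot h=-1$. The closed-loop solution exists up to some time $t_1>0$ with $h(x(t_1))<0$. By continuous dependence, the same holds for all nearby initial states, and some of these have positive clearance. Now apply (i) from time $t_1$.

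For (iii), recall that an equilibrium of a $C^1$ vector field is exponentially stable if and only if the Jacobian there is Hurwitz (Khalil, 2002, Corollary 4.3). The linearization of (2) at $x_\star$ has transfer function $(s^2-2)/s^3$. For $n=0$ and $n=1$ the closed-loop characteristic polynomial therefore has the respective forms
$$
s^3-b_0(s^2-2),\qquad s^3(s+a_0)-(s^2-2)(b_1s+b_0).
$$
In both cases the coefficients of $s^2$ and $s^0$ are $-b_0$ and $2b_0$, which cannot both be positive. $\square$

**Remark 2.** Global asymptotic stability is impossible even if collisions are ignored and (2) is considered on all of $\mathbb R^3$. Indeed, $\operatorname{col}(-1,0,-1)$ is an equilibrium with the same input and output as $x_\star$.

## 3. State Observer of the Levitated Ball

The observer has two states, $\psi$ and $\chi$. It depends on gains $\kappa,K\ge1$ and a radius $r\in(0,\frac14]$.

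### 3.1 Flux estimate

Define
$$
\hat\lambda:=\psi+\Gamma(y,\psi,\chi),\qquad
\Gamma:=-\frac{\kappa^2}{2}(y-1)\,\vartheta\!\left(\frac{(y-1)^2}{r^4}+\frac{(\psi-1)^2+(\chi+2\kappa)^2}{r^2}\right). \tag{5}
$$
The correction $\Gamma$ acts only near the target, and we denote its closed support by $\mathcal G$.

We have $|\Gamma_\psi|\le\kappa^2r\max|\vartheta'|$, and we always take $r$ so small that $|\Gamma_\psi|\le\frac12$. For fixed $(y,\chi)$, the map $\psi\mapsto\hat\lambda$ is then an increasing diffeomorphism that equals the identity outside $[\frac34,\frac54]$. In particular, $\hat\lambda>0$ if and only if $\psi>0$, and $\hat\lambda>\frac12$ if and only if $\psi>\frac12$.

### 3.2 Speed and position estimates

Introduce the smooth functions
$$
b(y,l):=K\vartheta(2l)\,y^9+2\kappa\,\frac{1-\vartheta(2l)}{l}\,y,\qquad \beta(y,l):=l\,b(y,l),
$$
where the quotient is zero for $l\le\frac14$. Notice that $b_y\ge0$, and that $\beta=2\kappa y$ for $l\ge\frac12$. Set
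$$
\hat v:=\chi+\beta(y,\hat\lambda),\qquad \hat q:=y/\hat\lambda,\qquad \hat x:=\operatorname{col}(\hat q,\hat v,\hat\lambda). \tag{6}
$$
The estimate $\hat q$ will only be used where $\psi>0$.

### 3.3 Observer dynamics

The observer is $\dot\chi=X[w]$, $\dot\psi=Z[w]$, where
$$
\begin{aligned}
X[w]&:=1-\hat\lambda^2-b_y(y,\hat\lambda)\,(\hat\lambda^2\hat v+yw)-\beta_l(y,\hat\lambda)\,w,\\
Z[w]&:=\frac{w-\Gamma_y\,(\hat\lambda\hat v+\hat qw)-\Gamma_\chi X[w]}{1+\Gamma_\psi}.
\end{aligned} \tag{7}
$$
Outside $\mathcal G$ the second expression reduces to $Z[w]=w$, which is the PEBO integrator.

**Proposition 3.** Consider (2) with the observer (5)–(7). Let $e_\lambda:=\hat\lambda-\lambda$, $e_v:=\hat v-v$ and $e:=\operatorname{col}(e_\lambda,e_v)$.

(i) If $\Gamma$ is replaced by zero, then $\eta:=\lambda-\psi$ is constant and, with $b_y=b_y(y,\psi)$,
$$
\dot e_v=-\psi^2b_y\,e_v+\eta\,\big[\lambda+\psi+b_y\,(\psi v-qw)\big]. \tag{8}
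$$

(ii) With $\Gamma$ as in (5), the variables $(x,e)$ are smooth coordinates on $\mathcal O:=\{y>\frac12,\ \psi>\frac12\}$. On this set,
$$
\dot e_\lambda=-\Gamma_y\,\omega,\qquad \dot e_v=-(\hat\lambda+\lambda)e_\lambda-2\kappa\omega,\qquad
\omega:=\hat\lambda e_v+\Big(v-\frac{qw}{\hat\lambda}\Big)e_\lambda. \tag{9}
$$

*Proof.* We use $\dot y=\lambda v+qw$. If $\Gamma\equiv0$, then $\dot\psi=\dot\lambda$ and
$$
\dot{\hat v}=1-\psi^2+b_y\,(\psi\dot y-\psi^2\hat v-yw).
$$
The last bracket equals $-\psi^2e_v+\eta(\psi v-qw)$, which gives (8).

On $\mathcal O$ we have $\hat v=\chi+2\kappa y$. Thus $x$ and $e_v$ determine $\chi$, and then $e_\lambda$ determines $\psi$, smoothly. Since $\omega=\hat\lambda\hat v+\hat qw-\dot y$, differentiating (5) and (6) yields
$$
\dot{\hat\lambda}=w-\Gamma_y\,\omega,\qquad \dot{\hat v}=1-\hat\lambda^2-2\kappa\omega.
$$
Subtracting (2) gives (9). $\square$

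**Remark 4.** The speed observer of Bobtsov et al. (2018a) corresponds to $b$ proportional to $y$. We need the ninth power because a distant ball may be rising fast. Its speed will be learned with a flux of order only $q^{-2/3}$, and the gain $\psi^2b_y$ must be large even then.

## 4. Sensorless Controller

### 4.1 A full-state law that preserves the clearance

Let $S(s):=s/\sqrt{1+s^2}$, and define the desired flux
$$
\Lambda(q,v):=\big(1+S(\sigma)\big)^{2/3},\qquad \sigma:=\kappa v+S\big(\kappa^2(q-1)\big). \tag{10}
$$
The full-state law is
$$
w_{\rm FS}(x):=\kappa(\Lambda-\lambda)+\lambda\Big[v\,\partial_q\ln\Lambda+(1-\lambda^2)\,\partial_v\ln\Lambda\Big]. \tag{11}
$$
It is smooth on $\mathbb R^3$. Along (2), the ratio $\zeta:=\lambda/\Lambda$ satisfies
$$
\dot\zeta=\kappa(1-\zeta)+\frac{w-w_{\rm FS}(x)}{\Lambda}. \tag{12}
$$
The next lemma, proved in Appendix A, shows that this law tolerates small errors.

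**Lemma 5.** There are absolute constants $C_0,\nu_0>0$ with the following properties. Let $0<\nu\le\nu_0$. Let $x$ solve (2) on an interval $J$ with initial time $t_0$, with a continuous input, and suppose that
$$
0\le\zeta(t_0)\le1,\qquad |w-w_{\rm FS}(x)|\le\kappa\nu\Lambda\quad\text{on }J. \tag{13}
$$

(i) On $J$ we have $0\le\lambda\le2$ and
$$
h(x)\ge\min\{h(x(t_0)),1\}-\frac{C_0}{\kappa^2},\qquad
q+\tfrac38v_+^2\le\max\{q(t_0)+\tfrac25v_+(t_0)^2,\,1\}+\frac{C_0}{\kappa^2}.
$$

(ii) Given $\kappa$ and $\rho>0$, the number $\nu$ can be chosen so that every such solution with $J=[t_0,\infty)$ enters the ball $|x-x_\star|<\rho$.

### 4.2 The second-order controller

The first controller state, $z$, serves as a clock while it is negative and encodes $\psi$ once it is positive. Let $\delta\in(0,\frac18]$ and
$$
\psi:=\Psi(z):=\begin{cases}z\exp(1-1/z),&z>0,\\0,&z\le0,\end{cases}
\qquad B:=\vartheta\!\left(\frac{\psi y^2}{\delta}\right). \tag{14}
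$$
The function $\Psi$ is smooth and maps $(0,\infty)$ diffeomorphically onto itself. It satisfies $\Psi(1)=1$ and $0\le\Psi'\le3$, and $\Psi/\Psi'\to0$ as $z\downarrow0$.

With $\hat x$, $X$ and $Z$ given by (5)–(7), the sensorless controller is
$$
\begin{aligned}
w_0&:=B\,\Psi'(z)+(1-B)\,w_{\rm FS}(\hat x),\\
w&=w_0-K\vartheta(1+z/\delta)\,(y+y^5),\\
\dot z&=B+(1-B)\,\frac{Z[w_{\rm FS}(\hat x)]}{\Psi'(z)},\\
\dot\chi&=X[w_0].
\end{aligned} \tag{15}
$$
Terms multiplied by $1-B$ are set to zero where $B=1$. We have $B\equiv1$ near every point with $z\le0$, while $\Psi'>0$ and $\hat\lambda>0$ for $z>0$. Hence (15) is $C^\infty$ in $(z,\chi,y)\in\mathbb R^3$.

While $z<0$, the controller drives the current, and with it the flux, towards zero. It then raises the flux, and passes to $w_{\rm FS}(\hat x)$ as $\psi y^2$ crosses $\delta$. Since $B=0$ on $\mathcal G$ and $Z[w]=w$ elsewhere, for $z>0$ we have
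$$
w=w_0,\qquad \dot\psi=Z[w],\qquad \dot\chi=X[w].
$$
Proposition 3 therefore applies whenever $z>0$.

### 4.3 Stability of the closed loop

We first study the closed loop near the point $E_\star$ given by $(x,z,\chi)=(x_\star,1,-2\kappa)$.

**Lemma 6.** Fix $\kappa\ge1$ and $\varepsilon\in(0,\frac14]$. There are $\rho\in(0,\varepsilon)$, $r>0$ and $\rho'>0$ such that the following hold for all $\delta\in(0,\frac18]$ and $K\ge1$.

(i) On $\mathcal G$ we have $|\operatorname{col}(y/\psi,\ \chi+2\kappa y,\ \psi)-x_\star|\le\rho/2$.

(ii) $E_\star$ is an equilibrium of (2), (15), with characteristic polynomial
$$
(s+\kappa)^3\big(s^2+\tfrac43\kappa s+\tfrac43\kappa^2\big).
$$

(iii) Every solution that starts in $\mathcal O$ with $|x-x_\star|\le\rho$ and $|e|\le\rho'$ converges to $E_\star$ and satisfies $|x-x_\star|<\varepsilon$ at all times.

*Proof.* On $\mathcal O$ we have $B=0$, $\beta=2\kappa y$ and $w=w_{\rm FS}(\hat x)$. The closed loop restricted to $\mathcal O$ is therefore independent of $\delta$ and $K$. By (9), the set $e=0$ is invariant in $\mathcal O$. On this set $\hat x=x$, so the motion is that of the full-state loop.

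In the coordinates $(q,v,\zeta)$ the full-state loop is
$$
\dot q=v,\qquad \dot v=1-\zeta^2(1+S(\sigma))^{4/3},\qquad \dot\zeta=\kappa(1-\zeta).
$$
It has the equilibrium $x_\star$, with characteristic polynomial $(s+\kappa)(s^2+\frac43\kappa s+\frac43\kappa^2)$. The linearization of (9) at $E_\star$ is
$$
\dot e_\lambda=\tfrac12\kappa^2e_v,\qquad \dot e_v=-2e_\lambda-2\kappa e_v,
$$
with characteristic polynomial $(s+\kappa)^2$. The Jacobian in the coordinates $(x,e)$ is block triangular, which proves (ii) for every admissible $r$.

Choose $\rho$ so that all full-state solutions starting in $|x-x_\star|\le\rho$ converge to $x_\star$ inside $|x-x_\star|<\varepsilon$. In the latter ball, $\lambda>\frac34$ and $y>\frac9{16}$. Then choose $r$ so small that (i) holds.

Finally, restrict the closed loop to the open set $\mathcal O\cap\{|x-x_\star|<\varepsilon\}$. The domain of attraction of $E_\star$ for this restricted system is open. It contains the compact set $\{|x-x_\star|\le\rho,\ e=0\}$, which gives $\rho'$. $\square$

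The key step is to show that all the initial states of interest are brought to this neighbourhood. The proof is given in Appendix B.

**Lemma 7.** Fix $\varepsilon\in(0,\frac14]$ and $\kappa\ge1$ with $C_0/\kappa^2\le\varepsilon/2$, and take $\rho,r,\rho'$ from Lemma 6. For every sufficiently small $\delta$, and then every sufficiently large $K$, the following holds for all $x_0$ with $h(x_0)\ge2\varepsilon$.

The solution of (2), (15) starting from $(x,z,\chi)=(x_0,-\delta,0)$ reaches, in finite time, a point of $\mathcal O$ with $|x-x_\star|\le\rho$ and $|e|\le\rho'$. Up to that time,
$$
\min\{h(x_0),1\}-\varepsilon\le q(t)\le\max\{H(x_0),1\}+\varepsilon,\qquad
|\lambda(t)|\le\max\{|\lambda(0)|,2\}. \tag{16}
$$

We can now state the main result.

**Proposition 8.** Consider the levitated ball (1), with known parameters and unconstrained voltage, written in the form (2) for a desired position $Y_\star<c$. Fix a margin $\varepsilon\in(0,\frac14]$ and a rate $\alpha>0$. There exist $\kappa,r,\delta,K$, depending only on $\varepsilon$ and $\alpha$, such that the smooth, time-invariant, second-order controller (15) has the following properties.

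(i) The equilibrium $E_\star$ is locally exponentially stable, and all eigenvalues of the Jacobian at $E_\star$ have real part less than $-\alpha$.

(ii) Let $z(0)=-\delta$ and $\chi(0)=0$. For every initial plant state $x_0$ with
$$
h(x_0)\ge2\varepsilon,
$$
the closed-loop solution exists on $[0,\infty)$, is bounded and converges to $E_\star$. Moreover,
$$
|x(t)-x_\star|+|\hat x(t)-x(t)|=O(\exp(-\alpha t))\quad\text{as }t\to\infty,
$$
with a constant that depends on $x_0$.

(iii) These solutions satisfy (16) for all $t\ge0$. In particular $q(t)\ge\varepsilon$, so the ball never touches the magnet.

*Proof.* Choose $\kappa\ge1$ with $2\kappa/3>\alpha$ and $C_0/\kappa^2\le\varepsilon/2$. Take $r$ from Lemma 6, and $\delta,K$ from Lemma 7. The roots of the polynomial in Lemma 6(ii) have real parts $-\kappa$ and $-2\kappa/3$, which proves (i).

By Lemma 7, each solution in (ii) satisfies (16) until it reaches the set described in Lemma 6(iii). From then on $|x-x_\star|<\varepsilon$, so (16) continues to hold, and the solution converges to $E_\star$. The rate follows from (i) and the smoothness of $\hat x$ near $E_\star$. $\square$

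**Remark 9.** As $\varepsilon\downarrow0$, the sets $\{h\ge2\varepsilon\}$ exhaust $\{h>0\}$. By Proposition 1(i), every state that can be regulated without collision by any input can therefore be regulated by a controller of the form (15). The lower bound on $q$ in (16) is also optimal up to $\varepsilon$, because every regulating input gives $\inf_tq(t)\le\min\{h(x_0),1\}$.

**Remark 10.** Claim (i) concerns all five closed-loop states, so the drift of an open-loop flux integrator is absent near the target. Specifically, add a disturbance $d_1(t)$ to the measurement and $d_2(t)$ to the plant input, and let $x_0$ range over a compact subset of $\{h\ge2\varepsilon\}$. The undisturbed solutions enter a small sublevel set of a local quadratic Lyapunov function by a common time. For small $\sup|d|$, continuous dependence up to that time and the Lyapunov inequality afterwards give $q>0$ and $\limsup_{t\to\infty}|x-x_\star|=O(\sup|d|)$.

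## 5. Conclusions and Future Research

For the ideal model with known parameters and unconstrained voltage, two suitably initialized controller states suffice to regulate the ball from its current alone. The design covers every initial state with a prescribed positive clearance, avoids collision, and needs no excitation or boundedness assumption. In the sense of Proposition 1, the margin cannot be removed and the order cannot be lowered.

Several questions remain open.

- The gains are shown to exist but are not estimated, and no simulations or experiments are reported. The demagnetizing voltage can be large, and a voltage limit would shrink the set of recoverable states.
- The nonlocal result uses the prescribed initial controller state. For other controller states we only prove local stability, so a large disturbance may require a restart.
- The disturbance level allowed in Remark 10 is not quantified and may be small. The limitations described by Maslen et al. (2006) apply to the linearization of (15).
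- Unknown parameters, magnetic saturation and time-varying references are not treated.

## References

Andrieu, V., Brivadis, L., Gauthier, J.-P., Sacchelli, L., and Serres, U. (2024). Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback. arXiv:2401.07587.

Astolfi, A., Karagiannis, D., and Ortega, R. (2008). *Nonlinear and Adaptive Control with Applications*. Springer.

Bobtsov, A., Pyrkin, A., Ortega, R., and Vedyakov, A. (2018a). Sensorless control of the levitated ball. arXiv:1811.07732.

Bobtsov, A., Pyrkin, A., Ortega, R., and Vedyakov, A. (2018b). A state observer for sensorless control of magnetic levitation systems. *Automatica*, 97, 263–270.

Khalil, H.K. (2002). *Nonlinear Systems*, 3rd edition. Prentice Hall.

Maslen, E., Montie, D., and Iwasaki, T. (2006). Robustness limitations in self-sensing magnetic bearings. *Journal of Dynamic Systems, Measurement, and Control*, 128(2), 197–203.

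Mizuno, T., Araki, K., and Bleuler, H. (1996). Stability analysis of self-sensing magnetic bearing controllers. *IEEE Transactions on Control Systems Technology*, 4(5), 572–579.

Ortega, R., Bobtsov, A., Pyrkin, A., and Aranovskiy, S. (2015). A parameter estimation approach to state observation of nonlinear systems. *Systems & Control Letters*, 85, 84–94.

Ortega, R., Bobtsov, A., Romero, J.G., and Fang, L. (2024). Immersion of general nonlinear systems into state-affine ones for the design of generalized parameter estimation-based observers: A simple algebraic procedure. arXiv:2411.10965.

Prieur, C. and Teel, A.R. (2011). Uniting local and global output feedback controllers. *IEEE Transactions on Automatic Control*, 56(7), 1636–1649.

Ramirez-Laboreo, E., Moya-Lasheras, E., and Sagüés, C. (2019). Real-time electromagnetic estimation for reluctance actuators. *IEEE Transactions on Industrial Electronics*, 66(3), 1952–1961.

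Shim, H. and Teel, A.R. (2003). Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback. *Automatica*, 39(3), 441–454.

Teel, A.R. (1992). Global stabilization and restricted tracking for multiple integrators with bounded controls. *Systems & Control Letters*, 18(3), 165–171.

Vischer, D. and Bleuler, H. (1993). Self-sensing active magnetic levitation. *IEEE Transactions on Magnetics*, 29, 1276–1281.

Yi, B., Ortega, R., Siguerdidjane, H., and Zhang, W. (2018). An adaptive observer for sensorless control of the levitated ball using signal injection. In *57th IEEE Conference on Decision and Control*. arXiv:1804.02697.

Yi, B., Ortega, R., Zarina, O., Bobtsov, A., and Pyrkin, A. (2027). Two new algebraic observers for non-uniformly observable state-affine systems. arXiv:2612.43248.

Zarina, O., Martyukhova, N., Bobtsov, A., and Ortega, R. (2026). An algebraic state observer for a self-sensing active magnetic bearing system. arXiv:2606.10157.

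## Appendix A. Proof of Lemma 5

Let $Q:=\kappa^2(q-1)$, $V:=\kappa v$ and $T:=\kappa(t-t_0)$, and let a prime denote $d/dT$. With $f:=(1+S)^{4/3}$, the mechanical equations become
$$
Q'=V,\qquad V'=1-\zeta^2f(\sigma),\qquad \sigma=V+S(Q). \tag{A.1}
$$
From (12) and (13),
$$
(1-\nu)(1-\exp(-T))\le\zeta\le1+\nu. \tag{A.2}
$$
We take $\nu_0\le\frac1{10}$. Then $\zeta^2\le2$ and $0\le\lambda\le1.1\cdot2^{2/3}<2$.

The function $f$ is strictly increasing, with $f(0)=1$ and $f(\infty)=2^{4/3}>\frac73$. By (A.2), we can therefore fix absolute constants $\nu_0,a,A,T_0>0$ such that
$$
\begin{aligned}
V'&\ge a&&\text{if }\sigma\le-\tfrac14,\\
V'&\le-a&&\text{if }\sigma\ge\tfrac14\text{ and }T\ge T_0,\\
V'&\le-\tfrac43&&\text{if }V\ge A\text{ and }T\ge T_0.
\end{aligned} \tag{A.3}
$$
Since $|S|<1$ and $S(1)>\frac12$, the condition $\sigma\le-\frac14$ holds if $V\le-2$, and also if $Q\le-1$ and $V\le\frac14$. The symmetric statement holds for $\sigma\ge\frac14$.

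*Lower bound.* Consider
$$
P_1:=Q-\tfrac12V_-^2-\frac2a\int_0^{V_-}s\,f(1-s)\,ds.
$$
The integral is bounded, because $f(1-s)=O(s^{-8/3})$ as $s\to\infty$. For $V\ge0$ we have $P_1'=V\ge0$. For $V<0$ we have $\sigma\le1-V_-$, and hence
$$
P_1'\ge2V_-\,f(1-V_-)\,(V'/a-1).
$$
By (A.3), $P_1$ can decrease only in the set $\{Q>-1,\ -2<V<0\}$, where it is bounded below by an absolute constant $-C$. Thus $P_1(T)\ge\min\{P_1(0),-C\}$. Since $Q-\frac12V_-^2=\kappa^2(h-1)$, the first inequality in (i) follows.

*Upper bound.* Consider the locally Lipschitz function
$$
P_2:=Q+\tfrac38V_+^2+\frac1{2a}\min\{V_+,A\}^2.
$$
For $T\le T_0$, the inequality $V'\le1$ gives
$$
P_2(T)\le Q(0)+T_0\big(V_+(0)+T_0\big)+\tfrac38\big(V_+(0)+T_0\big)^2+\frac{A^2}{2a}\le Q(0)+\tfrac25V_+(0)^2+C
$$
with an absolute constant $C$. For almost every $T\ge T_0$, (A.3) gives $P_2'\le0$ in each of the following cases: $V\le0$; $V\ge A$; and $0<V<A$ with $Q\ge1$. In the remaining set $\{Q<1,\ 0<V<A\}$, $P_2$ is bounded above by an absolute constant. The second inequality in (i) follows.

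*Approach to the target.* Let $J=[t_0,\infty)$. By (A.2) and (A.3), eventually $|\zeta-1|\le2\nu$ and $|V|\le2$. If $Q\ge1$ held for all large $T$, then (A.3) would force $V\le-\frac14$ eventually, which is a contradiction. Likewise, $Q\le-1$ cannot hold for all large $T$. Hence $(Q,V)$ visits the rectangle $[-1,1]\times[-2,2]$ at arbitrarily late times.

For $\zeta\equiv1$, the origin of (A.1) is globally asymptotically stable by LaSalle's principle. Indeed, the positive definite, radially unbounded function
$$
U:=\tfrac12V^2+\int_0^Q\big[f(S(s))-1\big]\,ds
$$
satisfies $U'=-V\big[f(V+S(Q))-f(S(Q))\big]$, and the origin is the only invariant set in $\{V=0\}$. All its solutions starting in the rectangle are therefore as close to the origin as we wish after a common time.

By continuous dependence over that time, the same is true when $|\zeta-1|\le2\nu$ with $\nu$ small. Since $\lambda=\zeta\Lambda$, this proves (ii). $\square$

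## Appendix B. Proof of Lemma 7

We analyse the closed loop with $\Gamma$ replaced by zero, so that $\hat\lambda=\psi$. In the last step we show that its solution avoids $\mathcal G$ until the required time, and hence also solves the actual closed loop.

Write $x_0=\operatorname{col}(q_0,v_0,\lambda_0)$, and set
$$
N:=1+q_0+|v_0|,\qquad I(t):=\int_0^t\lambda(s)^2\,ds,\qquad \theta:=\psi^3q^2.
$$
The hypothesis $h(x_0)\ge2\varepsilon$ implies $q_0\ge2\varepsilon$ and $(v_0)_-\le\sqrt{2q_0}$. Fix $\nu$ from Lemma 5(ii). Below, $a$ and $C$ denote positive constants that may change from line to line. They never depend on $K$, $x_0$ or $t$, and before Step 3 they do not depend on $\delta$.

**Step 1: preliminary bounds.** We have
$$
\frac{d}{d\sigma}\ln(1+S(\sigma))=\frac{1-S(\sigma)}{\sqrt{1+\sigma^2}},\qquad \kappa|v|\le|\sigma|+1.
$$
Thus $v\,\partial_q\ln\Lambda$ and the first and second derivatives of $\ln\Lambda$ are bounded on $\mathbb R^2$. For all $(q,v)$ and $|\lambda|\le4$, it follows that
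$$
|w_{\rm FS}-\kappa\Lambda|\le C|\lambda|,\qquad |w_{\rm FS}|\le C,\qquad |\nabla w_{\rm FS}|\le C(1+|v|). \tag{B.1}
$$
If $h\ge\varepsilon$, then $q\ge\varepsilon$ and $v\ge-\sqrt{2q}$. Using $1+S(-s)\ge1/(2+2s^2)$ for $s\ge0$, we get
$$
\Lambda\ge a\,q^{-2/3},\qquad v/q\ge-\sqrt{2/\varepsilon}\qquad\text{whenever }h\ge\varepsilon. \tag{B.2}
$$

Fix $\tau\in(0,1]$ such that $10\tau^2\le\varepsilon/2$ and
$$
\tau\big(\sqrt{2s}+\tau/s\big)\le\varepsilon s/2\qquad\text{for all }s\ge2\varepsilon.
$$
Suppose that $t\le\tau$ and $I(t)\le\tau/q_0$. Since $v=v_0+t-I$, on $[0,t]$ we have
$$
(v_0)_+-\big(\sqrt{2q_0}+\tau/q_0\big)\le v\le(v_0)_++\tau.
$$
Integrating this and (4), we obtain
$$
\tfrac12q_0+t\,(v_0)_+\le q\le N,\qquad h\ge h(x_0)-\frac\varepsilon2,\qquad q+\tfrac25v_+^2\le H(x_0)+\frac\varepsilon2. \tag{B.3}
$$
The last inequality uses $\tau(s+\tau)+\frac25(s+\tau)^2\le\frac12s^2+10\tau^2$.

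**Step 2: choice of $\delta$.** Consider the points with $h\ge\varepsilon$, $z>0$ and $\theta\le2\delta$. At these points $\psi\le(2\delta)^{1/3}q^{-2/3}$. By (B.2), the quantities $\psi$, $z$, $\psi/\Lambda$, $q\psi^2$ and $\psi/\Psi'(z)$ then tend to zero uniformly as $\delta\to0$.

Fix $\delta<\tau/2$ so small that, at all these points,
$$
\psi\le\tfrac14,\qquad \delta+z\le\frac\tau2,\qquad 2\psi\le\Lambda,\qquad q\psi^2\le\tfrac1{32}. \tag{B.4}
$$
By (B.1), we may also require that, for every $\lambda\in[\psi/2,2\psi]$,
$$
\min\{\Psi'(z),\ w_{\rm FS}(x)-\psi\}\ge\Big(\frac2\tau+\sqrt{\frac2\varepsilon}\Big)\psi. \tag{B.5}
$$

Only $K$ remains to be chosen. Call a quantity *negligible* if its norm is at most
$$
C\,(KN)^C\exp\big(-aKN^{2/3}\big).
$$
This property is preserved under multiplication by a power of $KN$. A negligible quantity tends to zero as $K\to\infty$, uniformly in $N\ge1$. We will increase $K$ finitely many times, always independently of $x_0$.

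**Step 3: demagnetization.** On $[0,\delta]$ we have $z=t-\delta$, $\psi=w_0=0$, $\chi=t$ and
$$
\dot\lambda=-K\vartheta(t/\delta)\,(q\lambda+q^5\lambda^5).
$$
As long as $I\le\tau/q_0$, (B.3) gives $q\ge q_0/2\ge\varepsilon$. Then $|\lambda|$ is nonincreasing and the solution is bounded. On $[0,\delta/2]$, using $s=q_0|\lambda|/2$ as the variable of integration, we get
$$
I\le\frac{8}{Kq_0^3}\int_0^\infty\frac{s\,ds}{1+s^4}=\frac{2\pi}{Kq_0^3}\le\frac{\tau}{4q_0}
$$
for large $K$, whatever the value of $\lambda_0$. Hence (B.3) holds on all of $[0,\delta/2]$.

The quintic term gives $|\lambda(\delta/4)|\le(K\delta\varepsilon^5)^{-1/4}\le1$. Since $N\le Cq_0+(v_0)_+$, the bounds (B.3) imply
$$
aN\le q\le N\qquad\text{for }t\ge\delta/4. \tag{B.6}
$$
The linear term therefore gives $|\lambda(\delta/2)|\le\exp(-aKN)$, which is at most $1/(4\sqrt{q_0})$ for large $K$. Consequently $I$ stays below $\tau/(2q_0)$ on $[0,\delta]$, and $\eta:=\lambda(\delta)$ is negligible, with $|\eta|\le1/(4\sqrt{q_0})\le 1$.

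For $t>\delta$ we have $z>0$, because $\dot z=1$ whenever $z\le0$. By Proposition 3(i), $\lambda=\psi+\eta$ and (8) holds. While (B.3) holds and $\theta\le2\delta$, the last inequality in (B.4) gives $\psi\le1/(4\sqrt{q_0})$, and so $\lambda^2\le1/(4q_0)$. This keeps $I\le\tau/(2q_0)$ for $t\le\tau$. By continuity, *the bounds (B.3) and (B.6) remain valid as long as $t\le\tau$ and $\theta\le2\delta$.*

**Step 4: learning the speed.** For $t\ge\delta$ we work in the set
$$
\mathcal W:=\big\{h\ge\varepsilon,\ \ q+\tfrac38v_+^2\le2N^2,\ \ 0\le\psi\le3\big\}.
$$
By Step 3, the solution lies in $\mathcal W$ as long as $t\le\tau$ and $\theta\le2\delta$. In $\mathcal W$ we have $q\le2N^2$, $|v|\le3N$ and $|\lambda|\le4$. By (B.1), we also have $|w|\le C$, whatever the values of $\hat q$ and $\hat v$. This has three consequences.

- Equation (8) is linear in $e_v$ with bounded coefficients, so the solution cannot escape in finite time while it remains in $\mathcal W$.
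- The forcing term in (8) is negligible.
- The difference $\psi y^2-\theta=\psi q^2\eta(2\psi+\eta)$ is negligible. For large $K$, this gives $B=1$ when $\theta\le\delta/4$, and $B=0$ when $\theta\ge2\delta$.

Until $\theta$ reaches $\delta/4$, we thus have $z=t-\delta$. By (B.4), this level is reached at a first time $t_1\le\tau/2$, and (B.6) gives $\psi(t_1)\ge aN^{-2/3}$.

Since $0\le\Psi'\le3$, we have $\psi\ge\psi(t_1)/2$ on a subinterval of $[\delta,t_1]$ of length at least $\psi(t_1)/6$. On this subinterval, for large $K$, we have $\lambda\ge\psi/2$ and hence $y\ge aN^{1/3}$. As $\psi\le\frac14$, it follows that
$$
\psi^2b_y=9K\psi^2y^8\ge aKN^{4/3}
$$
there. Since $b_y\ge0$ everywhere,
$$
\int_\delta^{t_1}\psi^2b_y\,dt\ge aKN^{2/3}.
$$
Finally, $|e_v(\delta)|=|\delta-v(\delta)|\le4N$. Variation of constants in (8) shows that $e_v(t_1)$ is negligible.

**Step 5: the estimates stay accurate.** Consider any interval starting at $t_1$ on which the solution lies in $\mathcal W$ and $\theta\ge\delta/4$. On it, $\psi\ge aN^{-4/3}$ and $\Lambda\ge aN^{-4/3}$. Hence $\eta/\psi$ and $\hat q-q=q\eta/\psi$ are negligible, and $\psi/2\le\lambda\le2\psi$ for large $K$. Furthermore,
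$$
\psi^2y^8\ge2^{-8}\theta^{10/3}q^{4/3}\ge a.
$$
Since $\vartheta(2\psi)<1$ only if $\psi>\frac14$, it follows that
$$
\psi^2b_y=9K\vartheta(2\psi)\,\psi^2y^8+2\kappa\big(1-\vartheta(2\psi)\big)\psi\ge a.
$$
By (8), $e_v$ is negligible on the whole interval, with constants independent of its length. So are $\hat x-x$ and, by (B.1), $w_{\rm FS}(\hat x)-w_{\rm FS}(x)$. We now fix $K$ so large that, on every such interval,
$$
|\hat x-x|<\min\{\rho/2,\ \rho'\},\qquad
|w_{\rm FS}(\hat x)-w_{\rm FS}(x)|\le\min\{\psi,\ \kappa\nu\Lambda/2\}. \tag{B.7}
$$

The input $w=\dot\psi$ is a convex combination of $\Psi'(z)$ and $w_{\rm FS}(\hat x)$. From (B.2), (B.5) and (B.7), on the same intervals,
$$
\frac{\dot\theta}{\theta}=\frac{3w}{\psi}+\frac{2v}{q}\ge\frac6\tau\qquad\text{whenever }\theta\le2\delta. \tag{B.8}
$$
Therefore $\theta$ increases after $t_1$ and reaches $2\delta$ at a time
$$
t_2\le t_1+\frac{\tau\ln8}{6}<\tau.
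$$
At $t_2$ the bounds (B.3) hold, and (B.4) gives $0<\lambda\le2\psi\le\min\{\Lambda,\frac12\}$.

**Step 6: approach to the target.** Let $J$ be the maximal interval starting at $t_2$ on which the solution exists and
$$
\theta\ge2\delta,\qquad |w-w_{\rm FS}(x)|\le\kappa\nu\Lambda.
$$
It contains $t_2$, by (B.7) and because $B=0$ there. Lemma 5(i), (B.3) and $C_0/\kappa^2\le\varepsilon/2$ give, on $J$,
$$
h\ge\min\{h(x_0),1\}-\varepsilon\ge\varepsilon,\qquad
q+\tfrac38v_+^2\le\max\{H(x_0),1\}+\varepsilon,\qquad 0\le\lambda\le2. \tag{B.9}
$$
The solution thus remains in $\mathcal W$ on $J$. Hence $B=0$ on $J$, and (B.7) and (B.8) hold there.

If $J$ were bounded, it would contain its right endpoint, since there is no finite escape in $\mathcal W$. At that endpoint the bound on $|w-w_{\rm FS}(x)|$ is strict by (B.7). Moreover, either $\theta>2\delta$ or, by (B.8), $\dot\theta>0$. This contradicts maximality, so $J=[t_2,\infty)$.

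By Lemma 5(ii), and since $\lambda(t_2)\le\frac12$, there is a first time $t_3>t_2$ with $|x(t_3)-x_\star|=\rho$. We check that the solution avoids $\mathcal G$ up to that time. On $[0,t_2]$ this follows from $\psi\le\frac14$. On $[t_2,t_3]$, (B.7) gives $|\hat x-x_\star|>\rho/2$. At a point of $\mathcal G$, however, the estimate computed with $\Gamma=0$ equals $\operatorname{col}(y/\psi,\chi+2\kappa y,\psi)$, which is within $\rho/2$ of $x_\star$ by Lemma 6(i).

By uniqueness, the solution we have analysed coincides on $[0,t_3]$ with that of the actual closed loop. At $t_3$ we have $y>\frac9{16}$, $\psi>1-\frac32\rho>\frac12$ and $|e|\le\rho'$, as required. The bounds (16) follow on $[0,t_2]$ from (B.3) and Step 3, and on $[t_2,t_3]$ from (B.9). $\square$
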